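\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Deep neural network estimates learned by gradient descent without regularization: the critical over-parametrization for strong universal consistency and rates for unbounded predictors}

\vspace{0.5cm}
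Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Drews and Kohler fitted a linear combination of $K_n$ deep networks to data by gradient descent on the unpenalized empirical $L_2$ risk. They proved consistency and a rate of convergence for bounded predictors $X\in\R^d$. We determine what happens for unbounded predictors when the step size is small enough for the observed inputs. For $d\ge2$ and $K_n\approx n^\kappa$ there is a critical exponent $\kappa_d=1+d/(d^2-1)$. If $0<\kappa<\kappa_d$, the $L_2$ error tends to zero, almost surely and in mean, for every distribution with $\EXP Y^2<\infty$. If $\kappa>\kappa_d$, the estimate is not universally consistent. It is then still strongly consistent whenever $\PROB\{\|X\|>t\}=o((\log t)^{-2})$, and $o$ cannot be replaced by $O$. For $(p,C)$-smooth regression functions and predictors with polynomial tails we find the exact exponent of its worst-case rate of convergence. After a fixed transformation of the inputs it attains the minimax exponent for every smoothness and every tail index.

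\medskip
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\medskip
\noindent\textit{Key words and phrases:} gradient descent, neural networks, over-parametrization, rate of convergence, strong universal consistency, unbounded data.

\section{Introduction}

\subsection{Deep learning}

Deep networks usually have more weights than there are observations, and they are trained by gradient descent, often without a penalty. A statistical theory for such estimates now exists. It explains their success by the fact that the weights stay near their initial values, so that the trained network is a smooth function on a bounded cube. This says nothing about inputs far from the origin. There a sigmoidal neuron acts like a step function of the direction of the input, and the network can fit much more. In this paper we measure this effect and its consequences.

\subsection{Nonparametric regression}

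Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\R^d\times\R$ and $\EXP Y^2<\infty$. From $(X_1,Y_1),\dots,(X_n,Y_n)$ we construct an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ and judge it by its $L_2$ error
\[
\Err_n=\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
The estimate is \emph{universally consistent} if $\EXP\Err_n\to0$ for all such distributions, and \emph{strongly universally consistent} if $\Err_n\to0$ almost surely for all of them (see \cite{GKKW}). Rates of convergence require further assumptions.

\begin{definition}
Let $p=k+s$ with $k\in\N_0$ and $0<s\le1$. A function on $\R^d$ is \textbf{$(p,C)$-smooth} if its partial derivatives of order $k$ exist and are H\"older continuous with exponent $s$ and constant $C$. For $0<q\le\infty$ and $C\ge2$, the class $\mathcal P(p,q,C)$ consists of the distributions for which $m$ is $(p,C)$-smooth, $|m|\le C$, $\EXP e^{Y^2/C}\le C$ and
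\[
\PROB\{\|X\|_\infty>t\}\le C\,t^{-q}\qquad(t>0).
\]
For $q=\infty$ the last condition is replaced by $\|X\|_\infty\le C$.
\end{definition}

For bounded predictors the minimax rate is $n^{-2p/(2p+d)}$ (Stone \cite{Stone}).

\subsection{Main results}

We study the estimate of Drews and Kohler \cite{DK23}, which combines $K_n$ networks of depth $L$ and width $r$. Their Theorem 1 gives $\EXP\Err_n\to0$ if $X$ is bounded, $L\ge2$, $r\ge2d$, and $K_n$ grows polynomially and faster than $n^{r+2}$. Their Theorem 2 gives the rate $n^{-1/(1+d)+\epsilon}$ if $X\in[0,1]^d$ and $1/2\le p\le1$. Our results hold for all $L,r\ge1$ and contain both theorems.

Firstly, for $d\ge2$ the polynomial sizes for which the estimate is universally consistent end at
\[
K_n\approx n^{1+\frac{d}{d^2-1}}.
\]
Below this size, which allows over-parametrization, the estimate is strongly universally consistent with no condition on $X$. Above it, which includes all sizes used in \cite{DK23}, universal consistency fails, and we find the tail condition on $X$ that restores it (Theorems \ref{th1} and \ref{th2}).

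Secondly, we bound the worst-case error over $\mathcal P(p,q,C)$ for all $p$ and $q$, and for $d\geq 2$ we prove a lower bound with the same exponent (Theorem \ref{th3}). Thirdly, if $\arsinh$ is applied to the inputs, the estimate attains the minimax exponent over each of these classes (Theorem \ref{th4}). In particular, the rate $n^{-2p/(2p+d)+\epsilon}$ then needs only $\EXP\|X\|^{2p}<\infty$.

\subsection{Discussion of related results}

The closest consistency result besides \cite{DK23} is \cite{DK24}. It proves $\EXP\Err_n\to0$ for all distributions, but for an estimate that uses a penalty, discards the observations outside a cube of logarithmic side length, and is set to zero there. Ji, Li and Telgarsky \cite{JLT} prove consistency of early stopped shallow classifiers for bounded inputs. Known negative results concern networks that minimize the empirical risk \cite{KK21} or get stuck near poor local minima \cite{HS}. In our counterexample the same estimate is consistent for every bounded design. It fails because it fits the noise in the tails and amplifies it.

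The rate of \cite{DK23} was improved to $n^{-2p/(2p+d)+\epsilon}$ by Kohler \cite{K26}. Later work covers data-dependent step sizes \cite{KK25}, dependent data and manifolds \cite{KKMa}, and pruned networks, for which $n^\epsilon$ becomes a power of $\log n$ \cite{KKMb}. All these rates assume bounded predictors, and a depth and width that grow with $p$. Kohler, Krzy\.zak and Walk \cite{KKW} showed that for kernel estimates a moment condition can replace boundedness. We know of no such result for networks trained by gradient descent. We do not try to reduce the factor $n^\epsilon$, and we do not treat the interaction models of \cite{DK23}.

Several of our tools are borrowed. Lemma \ref{le1} is a version of Lemma 1 in \cite{DK23}, which builds on \cite{BKLW}. Covering networks by piecewise polynomials is the method of \cite{DK24}. Sampling an integral representation goes back to \cite{Barron,RR}, the density argument in Section 4.2 follows \cite{Cybenko}, and Lemma \ref{le6} is a ridgelet formula in the sense of \cite{Candes,Murata}. The new ingredients are a covering bound in projective coordinates that holds on all of $\R^d$ (Lemma \ref{le3}) and a matching construction (Lemma \ref{le5}).

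\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_2$ for the $L_2$ norm under the law of $(X,Y)$, and $e_j$ for the unit vectors. For $x\in\R^d$ put $\tilde x=(1,x)$, with components numbered $0,\dots,d$, and $\br{x}=\|\tilde x\|_\infty$. Truncation at $\pm\beta$ is denoted by $T_\beta$. The number $\Nu_s(\epsilon,\F,x_1^n)$ is the smallest size of an $\epsilon$-cover of $\F$ in the $L_s$ norm of the empirical measure of $x_1,\dots,x_n$. The letter $c$ denotes positive constants that may change from place to place. They may depend on fixed parameters, but not on $n$, the data or the initial weights.

\subsection{Outline}

Section 2 describes the estimate, Section 3 states the theorems, and Section 4 proves them.

\section{Definition of the estimate}

Let $\sigma(s)=1/(1+e^{-s})$ and $L,r\in\N$. A single network has weights $v=(\omega_1,\dots,\omega_r,\theta)$ with $\omega_i\in\R^{d+1}$ and $\theta\in\R^D$. Its output is $\phi_v=f_1^{(L)}$, where
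\[
f_i^{(1)}(x)=\sigma(\omega_i\cdot\tilde x),\qquad
f_i^{(l)}(x)=\sigma\Big(\theta_{i,0}^{(l-1)}+\sum_{j=1}^r\theta_{i,j}^{(l-1)}f_j^{(l-1)}(x)\Big)\quad(2\le l\le L).
\]
We combine $K_n$ of these networks into
\[
f_\bw(x)=\sum_{k=1}^{K_n}u_k\,\phi_{v_k}(x),\qquad \bw=(\bu,\bv)=((u_k)_k,(v_k)_k).
\]
Fix $0<\tau<1/d$ and put
\[
A_n=8d(\log n)^2n^\tau,\qquad B_n=20d(\log n)^2,\qquad\beta_n=c_1\log n
\]
with $c_1>0$. We start from $\bu^{(0)}=0$. The components of the $\omega_{k,i}^{(0)}$ are uniform on $[-A_n,A_n]$ and those of the $\theta_k^{(0)}$ are uniform on $[-B_n,B_n]$. They are independent of each other and of the data. All weights are then trained by
\[
\bw^{(t+1)}=\bw^{(t)}-\frac1{t_n}\nabla F_n(\bw^{(t)})\quad(0\le t<t_n),\qquad
F_n(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2,
\]
and the estimate is $m_n=T_{\beta_n}f_{\bw^{(t_n)}}$.

This is the estimate of \cite{DK23}, except that we allow $t_n$ to depend on the data. Unless stated otherwise we assume that, for all large $n$, with probability one
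\begin{equation}\label{step}
t_n\ge K_n(\log n)^{4L+1}\max_{i\le n}\br{X_i}^2 .
\end{equation}
The right-hand side can be computed from the sample. If $X$ is bounded, the deterministic choices of $t_n$ in \cite{DK23} satisfy \eqref{step}. If $X$ has very heavy tails, \eqref{step} can require very many steps.

\section{Main results}

\subsection{Universal consistency}

Put $\kappa_1=2$ and
\[
\kappa_d=1+\frac{d}{d^2-1}\qquad(d\ge2).
\]

\begin{theorem}\label{th1}
Let $L,r\in\N$ and $\tau=1/(d+1)$, and assume $\liminf_n\log K_n/\log n>0$.

\textbf{a)} If $K_n\le n^\kappa$ for some $\kappa<\kappa_d$ and all large $n$, then
\begin{equation}\label{cons}
\Err_n\to0\quad\text{almost surely}\qquad\text{and}\qquad\EXP\Err_n\to0
\end{equation}
for every distribution of $(X,Y)$ with $\EXP Y^2<\infty$.

\textbf{b)} If $K_n\le\exp(n^\gamma)$ for some $0<\gamma<1/(d(d+1))$ and all large $n$, then \eqref{cons} holds for every distribution with $\EXP Y^2<\infty$ and
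\begin{equation}\label{tail}
(\log t)^2\,\PROB\{\|X\|>t\}\to0\qquad(t\to\infty).
\end{equation}
\end{theorem}

For $d\geq 2$, neither the exponent $\kappa_d$ nor condition \eqref{tail} can be improved.

\begin{theorem}\label{th2}
Let $d\ge2$, $L,r\in\N$, $\tau=1/(d+1)$ and
\[
\kappa_d<\limsup_{n\to\infty}\frac{\log K_n}{\log n}<\infty.
\]
Assume that $t_n$ satisfies \eqref{step} for all samples, or that $t_n\ge K_n^{3/2}$. Then there is a distribution with $|Y|\le1$, $m=0$ and $\PROB\{\|X\|>t\}=O((\log t)^{-2})$ for which
\[
\limsup_{n\to\infty}\EXP\Err_n>0.
\]
\end{theorem}

\begin{remark}
Theorem \ref{th1} b) contains Theorem 1 of \cite{DK23}. Theorem \ref{th2} covers the exact parameter choices of that theorem, which therefore becomes false for $d\geq 2$ if the boundedness of $X$ is simply dropped. We leave open the case $\kappa=\kappa_d$, the critical size for $d=1$, and the best range of $\gamma$.
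\end{remark}

\begin{remark}
The exponent arises as follows. Inside $[-R,R]^d$ the network has about $A_n^dR^{d-1}$ degrees of freedom. At a point outside, only about $K_n/(A_nR)$ neurons of the first layer are unsaturated. A radius $R$ that makes both numbers smaller than $n$ exists if $\kappa<\kappa_d$, and does not exist if $\kappa>\kappa_d$.
\end{remark}

\subsection{Rate of convergence for $(p,C)$-smooth regression functions}

\begin{theorem}\label{th3}
Let $L,r\in\N$, $p>0$, $0<q\le\infty$, $C\ge2$, $0<\tau<1/d$, and $K_n=\lceil n^\kappa\rceil$ with $\kappa>4+4\tau(d+1)$. Put
\[
\nu=\min\Big\{2p\tau,\ q\tau,\ \frac{1-\tau d}{1+(d-1)/q}\Big\}.
\]
Then for every $\epsilon>0$ and all large $n$
\[
\sup_{\mathcal P(p,q,C)}\EXP\Err_n\le n^{-\nu+\epsilon}.
\]
If $d\ge2$, this supremum is also at least $n^{-\nu-\epsilon}$ for all large $n$.
\end{theorem}

\begin{remark}
With $s^*=\min\{2p,q\}$, the best choice of $\tau$ gives
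\[
\nu=\frac{s^*}{s^*+d+s^*(d-1)/q}.
\]
For $q=\infty$ this is Stone's exponent, now for every depth and width. For $d\ge2$ and finite $q$ it is smaller.
\end{remark}

\begin{remark}
For $q=\infty$, $\tau=1/(d+1)$ and $p\ge1/2$ we get $\nu=1/(d+1)$. This contains Theorem 2 of \cite{DK23}. Remark 3 of that paper suggests that the loss for $p>1/2$ is due to the proof. Our lower bound for $q=\infty$ uses designs in $[0,1]^d$. So for $d\ge2$ the worst-case loss is real, and it is caused by the choice of $\tau$.
\end{remark}

\subsection{Rate of convergence with transformed inputs}

Apply $\arsinh$ to each component. Let $\hat m_n$ be the estimate of Section 2 for the data $(\arsinh X_i,Y_i)$, with \eqref{step} imposed on the transformed inputs. In this subsection $m_n(x)=\hat m_n(\arsinh x)$.

\begin{theorem}\label{th4}
Let $L,r,p,q,C,K_n$ be as in Theorem \ref{th3}, with $s^*=\min\{2p,q\}$ and $\tau=1/(s^*+d)$. Then for every $\epsilon>0$ and all large $n$
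\[
\sup_{\mathcal P(p,q,C)}\EXP\Err_n\le n^{-\frac{s^*}{s^*+d}+\epsilon}.
\]
\end{theorem}

\begin{remark}
No estimate has a better exponent. For $q\ge2p$ this follows from \cite{Stone}. For $q<2p$ put $R=\lceil n^{1/(q+d)}\rceil$, give mass $R^{-q-d}\le1/n$ to each point of $\{1,\dots,R\}^d$, and put the rest at $0$. Let $Y=m(X)$, where $m$ is a sum of disjoint smooth bumps of height $\pm c$ at these points, with independent random signs. Each point is unobserved with probability at least $1/4$, so the Bayes risk is at least $c^2R^{-q}/4$.
\end{remark}

\section{Proofs}

Throughout, $n$ is large and we write $K,A,B,\beta$ without the index $n$. Put $\rho=(\log n)^2$ and
\[
\W=\{\bw:\|\bw-\bw^{(0)}\|\le\rho\},\quad
\V=\{\bv:\|\bv-\bv^{(0)}\|\le\rho\},\quad
\F=\{f_\bw:\bw\in\W\}.
\]
On $\W$ we have $\|\omega_{k,i}\|_\infty\le2A$, $\|\theta_k\|_\infty\le2B$ and $\sum_k|u_k|\le\sqrt K\rho$. Write
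\[
\phi_v(x)=\Phi_\theta\big(\sigma(\omega_1\cdot\tilde x),\dots,\sigma(\omega_r\cdot\tilde x)\big).
\]
The map $(y,\theta)\mapsto\Phi_\theta(y)$ has Lipschitz constant at most $(\log n)^c$ on $[0,1]^r\times[-2B,2B]^D$. If $\omega$ is uniform on $[-A,A]^{d+1}$ and $z\neq0$, then
\begin{equation}\label{dens}
\omega\cdot z\ \text{ has a density bounded by }\ 1/(2A\|z\|_\infty).
\end{equation}

We use four standard results. The first three are Theorem 9.1, Theorems 9.4 and 9.5, and Theorem 11.4 in \cite{GKKW}. The last is Sudakov's inequality \cite[Theorem 3.18]{LT}.
\begin{itemize}
\item[(E1)] Let $\mathcal G$ be a class of functions with values in $[0,b]$. The probability that the mean of some $g\in\mathcal G$ over an i.i.d.\ sample of size $n$ deviates from its expectation by more than $\epsilon$ is at most $8\sup_{z_1^n}\Nu_1(\epsilon/8,\mathcal G,z_1^n)\,e^{-n\epsilon^2/(128b^2)}$.
\item[(E2)] For a linear space $V$ and $0<\epsilon<\beta/2$ we have $\log\Nu_1(\epsilon,T_\beta V,x_1^n)\le c\dim(V)\log(\beta/\epsilon)$.
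\item[(E3)] Let $|Y|$ and all $f\in\mathcal G$ be bounded by $\beta\ge1$, and let $t>0$. Then
\[
\|f-m\|_2^2\le\frac2n\sum_{i=1}^n\big(|f(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\big)+t+\frac1n\quad\text{for all }f\in\mathcal G,
\]
except with probability at most $14\sup_{x_1^n}\Nu_1(1/(40\beta n),\mathcal G,x_1^n)\,e^{-nt/(2568\beta^4)}$.
\item[(E4)] For independent standard normal $\varepsilon_1,\dots,\varepsilon_n$,
\[
\log\Nu_2(\epsilon,\mathcal G,x_1^n)\le\frac{c}{n\epsilon^2}\Big(\EXP\sup_{g\in\mathcal G}\sum_{i=1}^n\varepsilon_ig(x_i)\Big)^2.
\]
\end{itemize}

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}

We begin with the optimization. Let $E_n$ be the event that $F_n(\bw^{(0)})=\frac1n\sum_iY_i^2\le(\log n)^3$.

\begin{lemma}\label{le1}
Assume \eqref{step}. On $E_n$ we have $\bw^{(t_n)}\in\W$ and, for every $\bu\in\R^K$,
\[
F_n(\bw^{(t_n)})\le\sup_{\bv\in\V}F_n(\bu,\bv)+\|\bu\|^2+\frac1K.
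\]
\end{lemma}

\begin{proof}
By induction over the layers, on $\W$ the gradient and the Hessian of $v_k\mapsto\phi_{v_k}(X_i)$ have norms at most $\Gamma$ and $\Gamma^2$, where $\Gamma=cB^{L-1}\max_i\br{X_i}\geq1$. The Hessian of $\bw\mapsto f_\bw(X_i)$ is block diagonal, with one block for each $(u_k,v_k)$. Hence on $\W$
\[
\|\nabla f_\bw(X_i)\|^2\le K+\rho^2\Gamma^2,\qquad\|\nabla^2f_\bw(X_i)\|\le2\rho\Gamma^2,\qquad\sqrt{F_n(\bw)}\le2\sqrt K\rho .
\]
So $\|\nabla F_n\|$ and $\|\nabla^2F_n\|$ are at most $cK\rho^2\Gamma^2\le t_n$ on $\W$.

Put $\lambda=1/t_n$. We claim that for all $t<t_n$
\begin{equation}\label{desc}
F_n(\bw^{(t+1)})\le F_n(\bw^{(t)})-\tfrac\lambda2\|\nabla F_n(\bw^{(t)})\|^2 .
\end{equation}
If \eqref{desc} holds for all steps before $t\le t_n$, then
\[
\|\bw^{(t)}-\bw^{(0)}\|^2\le t\lambda^2\sum_{s<t}\|\nabla F_n(\bw^{(s)})\|^2\le2F_n(\bw^{(0)})\le(\rho-1)^2 .
\]
The next step has length at most one and so stays in $\W$. Taylor's formula gives \eqref{desc} for $t$. This proves the claim and shows that all iterates lie in $\W$.

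Since $F_n$ is convex in the outer weights,
\[
2\lambda\big(F_n(\bw^{(t)})-F_n(\bu,\bv^{(t)})\big)\le\|\bu^{(t)}-\bu\|^2-\|\bu^{(t+1)}-\bu\|^2+\lambda^2\|\nabla F_n(\bw^{(t)})\|^2 .
\]
Sum over $t<t_n$. By \eqref{desc}, the last terms add up to at most $2\lambda F_n(\bw^{(0)})\le2/K$, and $F_n(\bw^{(t_n)})\le F_n(\bw^{(t)})$ for each $t$.
\end{proof}

Let $\tilde f_\bw(y)$ be the expression for $f_\bw(x)$ with $\tilde x$ replaced by $y\in\mathbb C^{d+1}$. Put $\delta=(\log n)^{-2L}$. The point of the next lemma is that it is uniform in $x$.

\begin{lemma}\label{le2}
For $\bw\in\W$ and $x\in\R^d$, the function $\tilde f_\bw$ is holomorphic and bounded by $2\sqrt K\rho$ on
\[
\big\{(1+\zeta)\tilde x+\zeta'/A:\ \zeta\in\mathbb C,\ \zeta'\in\mathbb C^{d+1},\ |\zeta|\le\delta,\ \|\zeta'\|_\infty\le\delta\big\}.
\]
In particular, for fixed $M\in\N$ and $y\in\{e_1,\dots,e_d,x\}$,
\begin{equation}\label{deriv}
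\Big|\frac{d^M}{dt^M}f_\bw(x+ty/A)\big|_{t=0}\Big|\le\sqrt K(\log n)^c.
\end{equation}
\end{lemma}

\begin{proof}
A neuron of the first layer has a real input $s$ at $\tilde x$. At the perturbed point its input $s'$ satisfies $|s'-s|\le c\delta(1+|s|)\le(1+|s|)/4$. A point $z$ of the segment from $s$ to $s'$ has $|\mathrm{Im}\,z|\le1$ if $|s|\le3$, and $|\mathrm{Re}\,z|\ge2|s|/3$ otherwise. In both cases $z$ is not a pole of $\sigma$ and $|\sigma'(z)|\le ce^{-|s|/2}$. Hence $|\sigma(s')-\sigma(s)|\le c\delta$.

As $\sigma'$ is bounded on $|\mathrm{Im}\,z|\le1$, each further layer multiplies the perturbation by at most $cB$. Since $B^{L-1}\delta\to0$, every network is holomorphic and bounded by $2$ on the given set. Cauchy's estimate yields \eqref{deriv}. For $y=x$ we use here that $(1,x+tx/A)=(1+t/A)\tilde x-te_0/A$.
\end{proof}

\begin{lemma}\label{le3}
Let $R=n^\alpha$ with $\alpha>0$.

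\textbf{a)} For all initial weights and all $x_1^n$,
\[
\log\Nu_1\big(n^{-2},T_\beta\F\cdot1_{[-R,R]^d},x_1^n\big)\le(\log n)^cA^dR^{d-1}(\log(nK))^d .
\]

\textbf{b)} Let $K\le n^\kappa$. With probability at least $1-n^{-2}$, the initial weights are such that for all $x_1^n$
\[
\log\Nu_1\big((\log n)^{-3},T_\beta\F,x_1^n\big)\le(\log n)^c\Big(A^dR^{d-1}+\frac K{AR}+R^2\Big).
\]
\end{lemma}

\begin{proof}
We use the coordinates $z=z(x)=\tilde x/\br{x}$. The point $z$ lies on a face of $[-1,1]^{d+1}$, and $z^{(0)}=1/\br{x}$ and $\tilde x=z/z^{(0)}$. By a cell we mean a nonempty set of such points within one face. Diameters refer to $\|\cdot\|_\infty$.

\emph{First step: proof of a).} For $0\le j\le\log_2R$, divide the points with $2^{-j-1}<z^{(0)}\le2^{-j}$ into cells of diameter at most $\mu_j=\delta2^{-j}/(8A)$. This takes at most $c2^{-j}\mu_j^{-d}\le c(A/\delta)^d2^{j(d-1)}$ cells. Let $z^*=z(x^*)$ lie in such a cell, and let $z$ be complex with $\|z-z^*\|_\infty\le2\mu_j$. Then $|z^{(0)}|\ge2^{-j-2}$, so that
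\[
\frac z{z^{(0)}}=\frac{z^{*(0)}}{z^{(0)}}\,\tilde x^*+\frac{z-z^*}{z^{(0)}},\qquad
\Big|\frac{z^{*(0)}}{z^{(0)}}-1\Big|\le\frac\delta A,\qquad\Big\|\frac{z-z^*}{z^{(0)}}\Big\|_\infty\le\frac\delta A .
\]
By Lemma \ref{le2}, $z\mapsto\tilde f_\bw(z/z^{(0)})$ is holomorphic and bounded by $2\sqrt K\rho$ on this polydisc. Cauchy's estimate on lines through $z^*$ bounds the part of degree $l$ of its Taylor series by $2^{1-l}\sqrt K\rho$ on the cell. So on each cell $f_\bw$ is within $n^{-3}$ of a polynomial of degree at most $c\log(nK)$ in the $d$ free coordinates of the face. Applying (E2) to these piecewise polynomials, multiplied by $1_{[-R,R]^d}$, proves a).

\emph{Second step: few networks vary on a remote cell.} By a), it remains to cover the functions on $\{\br{x}>R\}$. Divide the points with $z^{(0)}<1/R$ into at most $cA(AR)^{d-1}$ cells $Z$ of diameter at most $1/(AR)$. Fix $z_Z\in Z$ and put
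\[
J_Z=\big\{k:\min_i|\omega_{k,i}^{(0)}\cdot z_Z|\le\rho/R\big\},\qquad J_\bw=\big\{k:\|v_k-v_k^{(0)}\|>1/R\big\}.
\]
By \eqref{dens}, $|J_Z|$ is binomial with mean at most $rK\rho/(AR)$. By Chernoff's bound it exceeds $\bar J=2rK\rho/(AR)+\rho$ with probability at most $e^{-\rho}$. There are polynomially many cells, so with probability at least $1-n^{-2}$ all $|J_Z|$ are at most $\bar J$. We assume this from now on. For $\bw\in\W$ we also have
\begin{equation}\label{moved}
\sum_{k\in J_\bw}|u_k|\le R\sum_k|u_k|\,\|v_k-v_k^{(0)}\|\le R\rho^2.
\end{equation}

If $k\notin J_Z\cup J_\bw$ and $z\in Z$, then $|\omega_{k,i}\cdot z-\omega_{k,i}^{(0)}\cdot z_Z|\le2(d+1)/R$. Hence on this cell $\omega_{k,i}\cdot\tilde x$ has constant sign and absolute value at least $\rho-2(d+1)$. The sum of $u_k\phi_{v_k}$ over these $k$ therefore varies on the cell by at most $\sqrt K(\log n)^ce^{-\rho}\le1/n$. So, up to an error $1/n$, on $\{\br{x}>R\}$ the function $f_\bw$ is the sum of a cellwise constant function bounded by $\sqrt K\rho$ and of
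\[
h_\bw(x)=\sum_{k\in J_Z\cup J_\bw}u_k\phi_{v_k}(x)\qquad(z(x)\in Z).
\]
We set $h_\bw=0$ on $[-R,R]^d$. The cellwise constant functions have a uniform $1/n$-cover of logarithmic size at most $cA^dR^{d-1}\log n$.

\emph{Third step: covering the $h_\bw$.} The fewer than $n^3$ hyperplanes $\{\omega:\sigma(\omega\cdot\tilde x_i)=j/n^2\}$, $0<j<n^2$, produce at most $n^c$ sign patterns in $\R^{d+1}$. Within one pattern each $\sigma(\omega\cdot\tilde x_i)$ varies by at most $n^{-2}$. Together with a grid of mesh $n^{-2}$ for $\theta$, this gives $n^c$ networks that approximate each $\phi_v$ with $\|\theta\|_\infty\le2B$ within $1/n$ at all $x_i$.

Let $I_k$ be the set of $i$ such that $z(x_i)$ lies in a cell $Z$ with $k\in J_Z$. Let $I_k'$ consist of the other $i$ with $\br{x_i}>R$. Then $\sum_k|I_k|\le n\bar J$. Put
\[
\Lambda=\max_I\ \sup_{v:\|\theta\|_\infty\le2B}|I|^{-1/2}\Big|\sum_{i\in I}\varepsilon_i\phi_v(x_i)\Big|,
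\]
where $I$ runs over the nonempty sets among the $I_k$ and $I_k'$. Up to an error $\frac1n\sum_i|\varepsilon_i|$, this is the largest absolute value of $n^c$ centered normal variables of variance at most one. So $\EXP\Lambda\le c\sqrt{\log n}$. By the Cauchy--Schwarz inequality and \eqref{moved},
\[
\sum_i\varepsilon_ih_\bw(x_i)\le\Lambda\Big(\sum_k|u_k|\sqrt{|I_k|}+\sum_{k\in J_\bw}|u_k|\sqrt{|I_k'|}\Big)\le\Lambda\sqrt n\,\big(\rho\sqrt{\bar J}+R\rho^2\big).
\]
By (E4), the $h_\bw$ have a cover of radius $(\log n)^{-3}/2$ in the empirical $L_2$ norm, and hence in the empirical $L_1$ norm, of logarithmic size at most $(\log n)^c(\bar J+R^2)$. Combining the covers proves b), because $T_\beta$ is a contraction.
\end{proof}

Next we construct outer weights to be used in Lemma \ref{le1}. For a bounded measurable function $a$ on $[-A,A]^{d+1}$ put
\[
g_a(x)=(2A)^{-d-1}\int_{[-A,A]^{d+1}}a(\omega)\,\sigma(\omega\cdot\tilde x)\,d\omega .
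\]

\begin{lemma}\label{le4}
Let $\eta>0$. There is a function $\xi$ with $\|\xi\|_\infty\le n^\eta$ such that
\[
\bu_a=\Big(\frac1K\,a(\omega_{k,1}^{(0)})\,\xi(\theta_k^{(0)})\Big)_{k\le K}\qquad\text{and}\qquad\Delta_a(x)=\sup_{\bv\in\V}|f_{(\bu_a,\bv)}(x)-g_a(x)|
\]
have the following properties for every $x\in\R^d$.

\textbf{a)} If $a$ is deterministic and $\epsilon_n=\|a\|_\infty(n^{2\eta}K^{-1/4}+n^{-5})$, then $\|\bu_a\|\le\epsilon_n$ and
\[
\PROB\{\Delta_a(x)>\epsilon_n\}\le3e^{-\sqrt K/2}.
\]

\textbf{b)} If $a$ is random and independent of $\bw^{(0)}$, and $\EXP a(\omega)^2\le H$ for all $\omega$, then
\[
\EXP\|\bu_a\|^2+\EXP\Delta_a(x)^2\le H\Big(\frac{n^{3\eta}}K\Big(1+\frac{\br{x}}A\Big)+3n^{-10}\Big).
\]
\end{lemma}

\begin{proof}
\emph{First step: reduction to one neuron.} We construct $\xi$ with
\begin{equation}\label{red}
\big|\EXP\{\xi(\theta_1^{(0)})\,\Phi_{\theta_1^{(0)}}(y)\}-y^{(1)}\big|\le n^{-5}\qquad(y\in[0,1]^r).
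\end{equation}
For $L=1$ take $\xi=1$. For $L\ge2$ let $\theta^*$ have the components $\theta_{1,1}^{(l)}=1$ for $2\le l<L$, and let all its other components be zero. Let $\partial$ be the derivative with respect to $\theta_{1,1}^{(1)}$. The chain rule gives $\partial\Phi_{\theta^*}(y)=c^*y^{(1)}$ with a constant $c^*>0$.

For $M\in\N$ choose a bounded function $\psi$, supported in $[-1,1]^D$, such that $\int\psi P=\partial P(0)/c^*$ for all polynomials $P$ of degree at most $M$. It exists by the Riesz representation in this finite-dimensional space. Put $b=n^{-\eta/(D+2)}$ and
\[
\xi(\theta)=(2B)^Db^{-D-1}\psi((\theta-\theta^*)/b).
\]
Then $\|\xi\|_\infty\le n^\eta$. By Taylor's formula the expectation in \eqref{red} equals $b^{-1}\int\psi(t)\Phi_{\theta^*+bt}(y)\,dt=y^{(1)}+O(b^M)$, uniformly in $y$. A large fixed $M$ gives \eqref{red}.

\emph{Second step: movement of the inner weights.} For real $s,t$ we have
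\[
|\sigma(s+t)-\sigma(s)|\le\frac{c|t|}{1+|s|}.
\]
This follows from $\sigma'(s)\le e^{-|s|}$ if $|t|\le(1+|s|)/2$, and from $0\le\sigma\le1$ otherwise. Hence for $\bv\in\V$
\begin{equation}\label{move}
|\phi_{v_k}(x)-\phi_{v_k^{(0)}}(x)|\le(\log n)^c\,\|v_k-v_k^{(0)}\|\,G_k,\qquad G_k=1+\sum_{i=1}^r\frac{\br{x}}{1+|\omega_{k,i}^{(0)}\cdot\tilde x|}.
\end{equation}
By \eqref{dens}, $\PROB\{G_k>t\}\le c/t$ and $\EXP G_k^2\le c(1+\br{x}/A)$.

\emph{Third step: conclusion.} The bounds on $\bu_a$ are immediate. Given $a$, the value $f_{(\bu_a,\bv^{(0)})}(x)$ is an average of $K$ i.i.d.\ variables. So $\Delta_a(x)$ is at most the sum of its bias, its deviation from its mean, and the effect of replacing $\bv^{(0)}$ by $\bv\in\V$.

In a), the bias is at most $\|a\|_\infty n^{-5}$ by \eqref{red}. By Hoeffding's inequality, outside an event of probability $3e^{-\sqrt K/2}$, the deviation is at most $\|a\|_\infty n^\eta K^{-1/4}$, and at most $cK^{3/4}$ indices have $G_k>K^{1/4}$. For these indices we bound the left side of \eqref{move} by one. For the others we use \eqref{move} and $\sum_k\|v_k-v_k^{(0)}\|\le\sqrt K\rho$. The third term is then at most $\|a\|_\infty n^\eta(\log n)^cK^{-1/4}$.

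In b), the first two terms have second moments at most $Hn^{-10}$ and $Hn^{2\eta}/K$. By \eqref{move} and the Cauchy--Schwarz inequality, the square of the third is at most $(\log n)^c\sum_k(\bu_a)_k^2G_k^2$. Conditioning on $\bw^{(0)}$ bounds its expectation by $(\log n)^cHn^{2\eta}\,\EXP G_1^2/K$.
\end{proof}

Let $a$ be deterministic and let $K$ be at least a positive power of $n$. Apply Lemma \ref{le4} a) at $X_1,\dots,X_n$, conditionally on the data, and then Lemma \ref{le1}. On $E_n$, outside an event of probability at most $n^{-2}$, this gives
\begin{equation}\label{opt}
F_n(\bw^{(t_n)})\le\frac1n\sum_{i=1}^n\big(|Y_i-g_a(X_i)|+\epsilon_n\big)^2+\epsilon_n^2+\frac1K .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\emph{First step: a dense set.} Let $U$ be uniform on $[-1,1]^{d+1}$. We claim that the functions
\[
g(x)=\EXP\{a_0(U)1_{\{U\cdot\tilde x>0\}}\},\qquad a_0\text{ bounded and measurable},
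\]
are dense in $L_2(\PROB_X)$. Let $h$ be orthogonal to all of them. Then the signed measure $h\,d\PROB_X$ gives mass zero to $\{x:\omega\cdot\tilde x>0\}$ for almost every $\omega$ in the cube, and by homogeneity for almost every $\omega\in\R^{d+1}$. So its image under $x\mapsto y\cdot x$ is zero for almost every $y\in\R^d$. Its Fourier transform therefore vanishes, and $h=0$.

Fix such a $g$ and put $a=a_0(\cdot/A)$. Since $|\sigma(s)-1_{\{s>0\}}|\le e^{-|s|}$, \eqref{dens} gives $\|g_a-g\|_\infty\le\|a_0\|_\infty/A$. For small $\eta$ we have $\epsilon_n\to0$ in \eqref{opt}.

\emph{Second step: a uniform law of large numbers.} In case a), the inequality $\kappa<\kappa_d$ allows us to choose $\alpha>0$ with
\[
\tau d+\alpha(d-1)<1,\qquad\kappa-\tau-\alpha<1,\qquad2\alpha<1 .
\]
Indeed, take $\alpha$ slightly below $1/(d^2-1)$ if $d\ge2$, and slightly below $1/2$ if $d=1$. Put $S=\R^d$. In case b), choose $\alpha>0$ with $\tau d+\alpha(d-1)+\gamma d<1$ and put $S=[-n^\alpha,n^\alpha]^d$.

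In both cases $\beta^2\PROB\{X\notin S\}\to0$. By Lemma \ref{le3}, with probability at least $1-n^{-2}$ the class $T_\beta\F\cdot1_S$ has covers of radius $(\log n)^{-3}$ and logarithmic size at most $n^{1-c}$. On $[-\beta,\beta]$ the squared loss is bounded by $4\beta^2$ and has Lipschitz constant $4\beta$. So (E1), applied conditionally on $\bw^{(0)}$, shows that with probability at least $1-2n^{-2}$
\begin{equation}\label{ulln}
\|f-T_\beta Y\|_2^2\le\frac1n\sum_{i=1}^n|f(X_i)-T_\beta Y_i|^2+\frac1{\log n}\qquad\text{for all }f\in T_\beta\F\cdot1_S.
\end{equation}

\emph{Third step: conclusion.} Let $\Omega_n$ be the event that $E_n$, \eqref{opt} and \eqref{ulln} hold. By the strong law of large numbers and the Borel--Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$. By Markov's inequality, $\PROB(\Omega_n^c)=O((\log n)^{-3})$. Since $T_\beta$ is a contraction,
\begin{equation}\label{contr}
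\frac1n\sum_{i=1}^n|(m_n1_S)(X_i)-T_\beta Y_i|^2\le F_n(\bw^{(t_n)})+\frac1n\sum_{i=1}^n|T_\beta Y_i|^21_{\{X_i\notin S\}}.
\end{equation}
So on $\Omega_n$ we have $\|m_n1_S-T_\beta Y\|_2^2\le Z_n$, where
\[
Z_n=\frac1n\sum_{i=1}^n\big(|Y_i-g(X_i)|+o(1)\big)^2+\frac1n\sum_{i=1}^nY_i^21_{\{X_i\notin S\}}+o(1)
\]
and the terms $o(1)$ are deterministic. The sets $S$ increase to $\R^d$. Hence $Z_n\to\|g-Y\|_2^2$ almost surely, and $\EXP Z_n$ has the same limit. On $\Omega_n$,
\[
\|m_n-Y\|_2\le\sqrt{Z_n}+\|Y-T_\beta Y\|_2+\beta\,\PROB\{X\notin S\}^{1/2}=\sqrt{Z_n}+o(1).
\]
Moreover $\Err_n=\|m_n-Y\|_2^2-\|m-Y\|_2^2$, and $\EXP\{\Err_n1_{\Omega_n^c}\}\le2(\beta^2+\EXP Y^2)\PROB(\Omega_n^c)\to0$. It follows that $\limsup\EXP\Err_n$ and, almost surely, $\limsup\Err_n$ are at most $\|g-m\|_2^2$. By the first step this can be made arbitrarily small. \hfill$\Box$

\subsection{Auxiliary results for the proof of Theorem \ref{th2}}

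Call a distribution of $(X,Y)$ a \emph{noise distribution} if it has the following properties. The variable $X$ has finite support. At each atom of $X$, the response is either zero or uniform on $\{-1,1\}$. The origin is an atom with response zero, and all other atoms have $x^{(1)}>0$.

The next lemma adds $N$ small clusters at distance about $R$ from the origin. Gradient descent fits the noise at two very close points of a cluster. This forces a large value at a third point.

\begin{lemma}\label{le5}
Let $d\ge2$ and $0<\eta<\tau$, and let $n$ run through an infinite subset of $\N$. Let $K\le n^c$. Let $R=R_n\in[1/2,n^{1/d}]$ and $N=N_n\in\N$ satisfy $N\to\infty$, $N/n\to0$,
\begin{equation}\label{cond}
N\le2^{-d}A^dR^{d-1}n^{-d\eta}\qquad\text{and}\qquad\frac{n^{5\eta}A^{d+1}R^d}K\Big(1+\frac RA\Big)=o\Big(\frac{N^2}{n^2}\Big).
\end{equation}
Let $Q$ be a fixed noise distribution. If it has an atom other than the origin, assume $R\to\infty$.

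Then for large $n$ one can move mass at most $2N/n$ from the origin to a finite set $S_n\subset[R,2R]\times[0,2R]^{d-1}$ and obtain a noise distribution with the following property. If the data come from this distribution and \eqref{step} holds, then
\[
\EXP\int_{S_n}m_n^2\,d\PROB_X\ge c_2\,\beta^2\,\frac Nn ,
\]
where $c_2>0$ does not depend on $Q$.
\end{lemma}

\begin{proof}
Fix $M\in\N$ with $n^{(M-1)\eta}\ge n^3\sqrt K$, and put $\vartheta=1/(160(M+1))$.

\emph{First step: the distribution.} For $x^{(1)}>0$ put $\Pi(x)=(1,x^{(2)},\dots,x^{(d)})/x^{(1)}$, with components numbered $0,2,\dots,d$. Consider a grid of mesh $\mu=n^\eta/(AR)$ in $[\frac1{2R},\frac1R]\times[0,\frac12]^{d-1}$. By \eqref{cond} it has at least $N$ points. Choose $N$ of them and call their preimages under $\Pi$ \emph{centers}. The cluster of a center $x$ consists of the points
\[
x(t)=x+tn^{-\eta}e_2/A,\qquad t\in\{0,1,\rho,2\rho,\dots,M\rho\}.
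\]
They satisfy $\|\Pi(x(t))-\Pi(x)\|_\infty\le\mu/3$. Let $S_n$ be the union of the clusters. Give mass $1/n$ to each center and mass $\vartheta/n$ to every other point of $S_n$. Let $Y$ be uniform on $\{-1,1\}$ at the points $x(1)$, and zero on the rest of $S_n$.

\emph{Second step: one bump for each cluster.} We construct functions $a_x$ such that
\begin{equation}\label{bump}
g_{a_x}(x)=0,\qquad g_{a_x}(x(1))=1,\qquad|g_{a_x}(y)|\le n^{-2}
\end{equation}
for all atoms $y$ outside the cluster of $x$, and such that for all $\omega$
\begin{equation}\label{H}
\sum_{x\text{ center}}a_x(\omega)^2\le H:=cn^{2\eta}A^{d+1}R^d .
\end{equation}

Choose a smooth $\chi_0$ supported in $(-1,1)$ such that $\chi=\chi_0^{(M)}$ satisfies $\int\chi\sigma'=1$. This is possible because $\sigma$ is not a polynomial on that interval. Choose a smooth function $\psi$ of $w=(w^{(0)},w^{(2)},\dots,w^{(d)})$ that is odd in $w^{(2)}$, is supported in $\{\|w\|_\infty\le\frac1{4d},\ |w^{(2)}|\ge\frac1{8d}\}$, and has $\int w^{(2)}\psi(w)\,dw=1$. Let $\omega'$ be $\omega$ without its component $\omega^{(1)}$, and put
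\[
a_x(\omega)=2^{d+1}n^\eta Ax^{(1)}\,\chi(\omega\cdot\tilde x)\,\psi(\omega'/A).
\]
For $y^{(1)}>0$ we have $\omega\cdot\tilde y=y^{(1)}(\omega^{(1)}+\omega'\cdot\Pi(y))$. On the support of $a_x$ this gives $|\omega^{(1)}|\le2+A/2$, so the support lies in $[-A,A]^{d+1}$. Substituting $s=\omega\cdot\tilde x$ and $w=\omega'/A$ yields
\begin{equation}\label{gx}
g_{a_x}(y)=n^\eta\iint\chi(s)\psi(w)\,\sigma\Big(y^{(1)}\Big(\frac s{x^{(1)}}+Aw\cdot(\Pi(y)-\Pi(x))\Big)\Big)\,ds\,dw .
\end{equation}
For $y=x$ the argument of $\sigma$ is $s$. For $y=0$ it has to be replaced by $Aw^{(0)}$. In both cases the integral vanishes, since $\psi$ is odd in $w^{(2)}$. For $y=x(1)$ the argument is $s+n^{-\eta}w^{(2)}$, so $g_{a_x}(x(1))=1+O(n^{-\eta})$. We divide $a_x$ by this number.

Every other atom $y$ outside the cluster has a coordinate $j$ for which $b=Ax^{(1)}(\Pi(y)-\Pi(x))^{(j)}$ satisfies $|b|\ge n^\eta/2$. For $y\in S_n$ this follows from the choice of $\mu$. For an atom of $Q$ take $j=0$ and use $R\to\infty$. On the factor $\sigma(\cdots)$ in \eqref{gx}, the operator $\partial_s^M$ acts as $b^{-M}\partial_{w^{(j)}}^M$. Integrating by parts $M$ times in $s$ and then $M$ times in $w^{(j)}$ gives $|g_{a_x}(y)|\le cn^\eta|b|^{-M}\le n^{-2}$. This proves \eqref{bump}.

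The centers lie on at most $A(AR)^{d-2}$ lines parallel to $e_2$. Two centers on the same line are at least $n^\eta/A$ apart. If $\psi(\omega'/A)\ne0$, their values of $\omega\cdot\tilde x$ therefore differ by at least $n^\eta/(8d)>2$. So at most one center on each line has $a_x(\omega)\neq0$. Together with $|a_x|\le cn^\eta AR$ this proves \eqref{H}.

\emph{Third step: gradient descent fits the noise.} Call an index $i$ \emph{noisy} if $X_i=x(1)$ for a center $x=x_i$. Call it \emph{isolated} if, in addition, all other observations in this cluster lie at its center. Let $I$ be the set of isolated indices, and let $V$ be the number of noisy indices outside $I$. Then
\[
\EXP V\le n^2N\cdot\frac\vartheta n\cdot\frac{(M+1)\vartheta}n=\frac{\vartheta N}{160}.
\]
Put $a=\sum_{i\in I}Y_ia_{x_i}$. By \eqref{bump}, $|g_a(X_i)-Y_i1_{\{i\in I\}}|\le1/n$ for all $i\le n$. Given $X_1,\dots,X_n$, the $Y_i$ with $i\in I$ are independent signs that belong to different clusters. So the conditional expectation of $a(\omega)^2$ is at most $H$. Since $H\le n^4$ and $\br{X_i}\le2R$, Lemma \ref{le4} b) and \eqref{cond} give
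\[
\EXP\|\bu_a\|^2+\EXP\Delta_a(X_i)^2+1/K=o(N^2/n^2).
\]
The event $E_n$ always holds. Lemma \ref{le1} therefore shows that $f=f_{\bw^{(t_n)}}$ lies in $\F$ and that
\begin{equation}\label{up}
\EXP\sum_{i=1}^n|f(X_i)-Y_i|^2\le\EXP\sum_{i\notin I}Y_i^2+o(N)=\EXP\sum_{i:X_i\notin S_n}Y_i^2+\EXP V+o(N).
\end{equation}

Call a cluster \emph{steep} if $|f(x(1))-f(x)|\ge1/2$, and let $U'$ be the number of steep clusters. Let $U$ be the number of clusters in which both $x$ and $x(1)$ are observed. Then
\[
\EXP U\ge N\,n(n-1)\,\frac{\vartheta}{n^2}\Big(1-\frac2n\Big)^{n-2}\ge\frac{\vartheta N}{10}.
\]
Each of these $U$ clusters that is not steep contributes at least $1/8$ to the sum of squared residuals. An atom $y$ of $Q$ that is observed $n_y\ge1$ times contributes at least
\[
\sum_{i:X_i=y}Y_i^2-\frac1{n_y}\Big(\sum_{i:X_i=y}Y_i\Big)^2,
\]
and the subtracted term has expectation at most one. Since $Q$ has a fixed number of atoms, \eqref{up} implies $(\EXP U-\EXP U')/8\le\EXP V+o(N)$. Thus $\EXP U'\ge\vartheta N/30$ for large $n$.

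\emph{Fourth step: a steep cluster contains a large value.} By \eqref{deriv}, the $M$-th derivative of $t\mapsto f(x(t))$ is bounded by $\sqrt K(\log n)^cn^{-M\eta}\le n^{-2}$. So on $[0,M\rho]$ this function is within $1/n$ of a polynomial $P$ of degree less than $M$. Suppose that $|f(x(j\rho))|\le\beta$ for $j=1,\dots,M$. By Lagrange interpolation the coefficients of $t\mapsto P(\rho t)$ are then bounded by $c\beta$. Hence $|P(1)-P(0)|\le c\beta/\rho\to0$, and the cluster is not steep.

So every steep cluster contains a point of mass $\vartheta/n$ at which $|m_n|=\beta$. The lemma follows with $c_2=\vartheta^2/30$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Restrict $n$ to a subsequence along which $K=n^{\kappa+o(1)}$ with $\kappa>\kappa_d$. For small $\eta>0$ put
\[
R=n^{\frac1{d^2-1}+2\eta},\qquad N=\lfloor n/(\log n)^2\rfloor .
\]
Then $R\le n^{1/d}$ and $2^{-d}A^dR^{d-1}n^{-d\eta}\ge n^{1+(d-2)\eta}\ge N$. Also $R/A\le n^{2\eta}$, so the left side of the second condition in \eqref{cond} is at most $n^{\kappa_d-\kappa+(2d+7)\eta+o(1)}$. Hence \eqref{cond} holds for small $\eta$. Because $\kappa_d/2>2/(d^2-1)$, for small $\eta$ the inequality $t_n\ge K^{3/2}$ implies \eqref{step} whenever all $\br{X_i}\le2R$. So Lemma \ref{le5} applies under either assumption on $t_n$.

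Let $Q_0$ be the point mass at $(0,0)$. Obtain $Q_j$ from $Q_{j-1}$ by Lemma \ref{le5} at a sufficiently large sample size $n_j$, with $n_{j+1}\ge e^{n_j}$. Step $j$ moves mass at most $2/(\log n_j)^2$, so the total mass moved is less than $1/2$ if $n_1$ is large. The $Q_j$ converge in total variation to a distribution $Q_\infty$ with $|Y|\le1$ and $m=0$. Under $Q_\infty$, for large $t$,
\[
\PROB\{\|X\|_\infty>t\}\le\sum_{j:\,2n_j>t}\frac2{(\log n_j)^2}\le\frac c{(\log t)^2}.
\]
The total variation distance between $Q_j$ and $Q_\infty$ is at most $4/n_j^2$. For samples of size $n_j$ it is at most $4/n_j$. The two distributions agree on $S_{n_j}$, and $|m_n|\le\beta_n$. So under $Q_\infty$
\[
\EXP\Err_{n_j}\ge\beta_{n_j}^2\Big(c_2\frac{N_{n_j}}{n_j}-\frac4{n_j}\Big)\to c_1^2c_2>0. \tag*{$\Box$}
\]

\subsection{Auxiliary results for the proof of Theorem \ref{th3}}

Fix a smooth even function $\varphi:\R^d\to[0,1]$ with $\varphi(x)=1$ for $\|x\|\le1$ and $\varphi(x)=0$ for $\|x\|\ge2$.

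\begin{lemma}\label{le6}
There is a Schwartz function $\Psi$ on $\R^d$, with integral one and with vanishing moments of all positive orders, such that the following holds for $\Psi_b=b^d\Psi(b\,\cdot)$. Let $1\le\ell\le2A$ and $b=A/(4\ell)$. Let $h$ be measurable with $|h|\le C$ and $h(y)=0$ for $\|y\|>\ell$. Then there is a function $a$ such that, for every fixed $M$,
\[
\|a\|_\infty\le cA^{d+1}\ell^d\qquad\text{and}\qquad\|g_a-\Psi_b*h\|_\infty\le cA^{-M}.
\]
\end{lemma}

\begin{proof}
Choose a smooth $k_0$ supported in $(1,2)$ with $\int k_0(\lambda)\lambda^{-d}d\lambda=(2\pi)^{-d}$. Put $k(t)=\int k_0(\lambda)\cos(\lambda t)\,d\lambda$ and
\[
\Psi(x)=\int\varphi(w)k(w\cdot x)\,dw=\int\Big(\int k_0(\lambda)\lambda^{-d}\varphi(w/\lambda)\,d\lambda\Big)\cos(w\cdot x)\,dw .
\]
As a function of $w$, the inner integral is smooth, even, compactly supported, and equal to $(2\pi)^{-d}$ near zero. This gives the stated properties of $\Psi$.

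The logistic density $\sigma'$ has characteristic function $\pi\lambda/\sinh(\pi\lambda)$. So, by integration by parts, the Schwartz function
\[
\chi(s)=-\frac d{ds}\int k_0(\lambda)\frac{\sinh(\pi\lambda)}{\pi\lambda}\cos(\lambda s)\,d\lambda
\]
satisfies $\int\chi(s)\sigma(s+t)\,ds=k(t)$. Since $\Psi_b(x)=\int\varphi(w/b)k(w\cdot x)\,dw$, Fubini's theorem gives
\[
(\Psi_b*h)(x)=\iint\Big[\varphi(w/b)\int h(y)\chi(w_0+w\cdot y)\,dy\Big]\sigma(w_0+w\cdot x)\,dw_0\,dw .
\]
Let $a(w_0,w)$ be $(2A)^{d+1}$ times the bracket, restricted to $[-A,A]^{d+1}$. Where the integrand is nonzero, we have $\|w\|\le A/2$ and $|w\cdot y|\le A/2$. So the restriction causes an error of at most $cb^d\ell^d\int_{|s|>A/2}|\chi(s)|\,ds\le cA^{-M}$.
\end{proof}

The next lemma makes no assumption on $X$.

\begin{lemma}\label{le7}
Let $\tau$ and $K$ be as in Theorem \ref{th3}, and assume $|m|\le C$ and $\EXP e^{Y^2/C}\le C$. Let $R=n^\alpha$ with $\alpha>0$, and let $a$ be deterministic with $\|a\|_\infty\le cA^{2d+1}$. Then
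\[
\EXP\Err_n\le c\|g_a-m\|_2^2+(\log n)^c\Big(\frac{A^dR^{d-1}}n+\PROB\{\|X\|_\infty>R\}\Big).
\]
\end{lemma}

\begin{proof}
Since $\kappa/4>1+\tau(d+1)$, a small $\eta$ gives $\epsilon_n\le A^d/n\le1$ in \eqref{opt}. Put $S=[-R,R]^d$ and $\bar m(x)=\EXP\{T_\beta Y|X=x\}$. The exponential moment implies $\PROB(E_n^c)\le n^{-2}$ and $\|\bar m-m\|_2\le\|T_\beta Y-Y\|_2\le1/n$.

Apply (E3), conditionally on $\bw^{(0)}$, to the response $T_\beta Y$ and the class $T_\beta\F\cdot1_S$, using Lemma \ref{le3} a). Combine the result with \eqref{contr} and \eqref{opt}. On an event $\Omega_n$ of probability at least $1-3n^{-2}$ we obtain
\[
\|m_n1_S-\bar m\|_2^2\le2Z+(\log n)^c\frac{A^dR^{d-1}}n,
\]
where
\[
Z=\frac1n\sum_{i=1}^n\Big(\big(|Y_i-g_a(X_i)|+\epsilon_n\big)^2-|T_\beta Y_i-\bar m(X_i)|^2+\beta^21_{\{X_i\notin S\}}\Big).
\]
From $Z\ge-4\beta^2$ we get $\EXP\{Z1_{\Omega_n}\}\le\EXP Z+12\beta^2n^{-2}$. From $\|Y-g_a\|_2^2=\|Y-m\|_2^2+\|g_a-m\|_2^2$ we get
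\[
\EXP Z\le2\|g_a-m\|_2^2+c\,(\epsilon_n+1/n)+\beta^2\PROB\{X\notin S\}.
\]
Finally, use $\Err_n\le3\|m_n1_S-\bar m\|_2^2+3\beta^2\PROB\{X\notin S\}+3n^{-2}$ on $\Omega_n$, and $\Err_n\le4\beta^2$ on its complement.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\emph{First step: approximation.} Let $J=\lfloor\log_2A\rfloor$. Put $h_0=m\varphi$ and
\[
h_j=m\cdot\big(\varphi(2^{-j}\cdot)-\varphi(2^{1-j}\cdot)\big)\qquad(1\le j\le J).
\]
The derivatives of $m$ of order less than $p$ are bounded by a constant, because $m$ is bounded and $(p,C)$-smooth. So the $h_j$ are $(p,c)$-smooth, uniformly in $j$. Apply Lemma \ref{le6} to $h_j$ with $\ell=2^{j+1}$ and $b_j=A2^{-j-3}$. Let $a$ be the sum of the resulting functions, so that $\|a\|_\infty\le cA^{2d+1}$.

Fix $x\in\R^d$. Taylor's formula and the vanishing moments give $|\Psi_{b_j}*h_j-h_j|\le c(2^j/A)^p$. We use this bound if $2^j\le4\|\tilde x\|$. Otherwise $x$ has distance at least $2^{j-2}$ from the support of $h_j$. Then $h_j(x)=0$ and $|(\Psi_{b_j}*h_j)(x)|\le C\int_{\|y\|\ge A/32}|\Psi|\le cA^{-M}$. Finally, $\sum_jh_j(x)=m(x)\varphi(2^{-J}x)$, which equals $m(x)$ for $\|x\|\le A/2$. Summing over $j$ with $M>p$ gives
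\[
|g_a(x)-m(x)|\le c\min\{1,(\br{x}/A)^p\}.
\]
Hence $\|g_a-m\|_2^2\le cA^{-s}\,\EXP\br{X}^s\le cn^{-\tau s}$ for every $0<s<\min\{2p,q\}$.

\emph{Second step: the upper bound.} Let $q<\infty$ and put $\alpha=(1-\tau d)/(q+d-1)$. Then
\begin{equation}\label{alpha}
1-\tau d-\alpha(d-1)=\frac{1-\tau d}{1+(d-1)/q},
\end{equation}
and this number equals $q\alpha$. Lemma \ref{le7} and the first step give the upper bound. The case $q=\infty$ follows by using a large finite $q$ and a larger $C$.

\emph{Third step: the lower bound if $\nu=2p\tau$ or $\nu=q\tau$.} Put $R=1/2$ in the first case and $R=A$ in the second, and let $h=Rn^{-\eta}/A\le1$. Spread the mass $(2R)^{-q}$ evenly over the points $(R+jh)e_1$, $0\le j\le M$, and put the rest at the origin. Here $1^{-\infty}=1$. Let $Y=m(X)$ with
\[
m(x)=c_3h^p\cos\big(\pi(x^{(1)}-R)/h\big).
\]
For a small constant $c_3>0$ this distribution belongs to $\mathcal P(p,q,C)$.

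The $M$-th difference of $m$ along these points has absolute value $2^Mc_3h^p$. By Lemma \ref{le1} and \eqref{deriv} with $y=x$, that of $f_{\bw^{(t_n)}}$ is at most $\sqrt K(\log n)^cn^{-M\eta}$. This is $o(h^p)$ for a large fixed $M$. So at one of the points $f_{\bw^{(t_n)}}$, and hence also $m_n$, differs from $m$ by at least $c_3h^p/2$. Thus $\Err_n\ge ch^{2p}(2R)^{-q}=n^{-\nu-2p\eta-o(1)}$, and we take $\eta$ small.

\emph{Fourth step: the lower bound in the remaining case.} Now $d\ge2$, and $\nu$ is the number in \eqref{alpha}, where $\alpha=0$ if $q=\infty$. From $\nu\le q\tau$ we get $\alpha\le\tau$. Apply Lemma \ref{le5} to the point mass at $(0,0)$ with
\[
R=n^\alpha/2,\qquad N=\lfloor n^{1-\nu-d\eta}\rfloor .
\]
Here $N\to\infty$, because $1-\nu\ge\tau d$. The first condition in \eqref{cond} follows from \eqref{alpha} and $A\ge4n^\tau$. The left side of the second is at most $2n^{5\eta}A^{2d+1}/K\le n^{-3}$ for small $\eta$. The resulting design lies in $[0,n^\alpha]^d$ and has mass at most $2N/n\le n^{-\nu}$ outside the origin. So the distribution belongs to $\mathcal P(p,q,C)$. It has $m=0$ and $\EXP\Err_n\ge n^{-\nu-d\eta}$. \hfill$\Box$

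\subsection{Proof of Theorem \ref{th4}}

The transformed data have the regression function $m\circ\sinh$, and the $L_2$ error of $\hat m_n$ for these data equals $\Err_n$. Apply Lemma \ref{le6} to $h=(m\circ\sinh)\cdot1_{\{\|\cdot\|\le\rho\}}$ with $\ell=\rho$. Then $b=2dn^\tau$ and $\|a\|_\infty\le cA^{2d+1}$. We claim that for $y=\arsinh x$
\begin{equation}\label{last}
|g_a(y)-m(x)|\le c\min\{1,(\br{x}n^{-\tau})^p\}.
\end{equation}
Both $g_a$ and $m$ are bounded, so we may assume $\br{x}\le n^\tau$. Then $\|y\|\le\rho-1$.

On the unit ball around $y$, the hyperbolic sine and cosine of each coordinate are bounded by $c\br{x}$. Write $p=k+s$ as in Definition 1. By the chain rule, on this ball the derivatives of $h$ of order at most $k$ are bounded by $c\br{x}^k$, and those of order $k$ are H\"older continuous with exponent $s$ and constant $c\br{x}^{k+s}$. So the Taylor polynomial $P$ of degree $k$ of $t\mapsto h(y+t)$ satisfies
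\[
|h(y+t)-P(t)|\le c\br{x}^p\|t\|^p
\]
for $\|t\|\le1$. The same holds for $\|t\|>1$, because $h$ is bounded. Since $\Psi_b$ reproduces polynomials, $|(\Psi_b*h)(y)-m(x)|\le c\br{x}^pb^{-p}$. This proves \eqref{last}.

By \eqref{last}, the approximation term in Lemma \ref{le7} is at most $cn^{-\tau s'}$ for every $0<s'<s^*$. For each fixed $\alpha>0$ we have $\PROB\{\|\arsinh X\|_\infty>n^\alpha\}\le1/n$. Hence
\[
\EXP\Err_n\le cn^{-\tau s'}+(\log n)^cn^{\tau d+\alpha(d-1)-1}.
\]
Since $\tau s^*=1-\tau d=s^*/(s^*+d)$, the theorem follows by taking $s'$ close to $s^*$ and $\alpha$ small. \hfill$\Box$

\end{document}
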